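# On Hyperparameter Selection from Random Subsamples in Gaussian Process Regression: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of Gaussian process regression are often tuned on a random subsample and then used to train on all the data. We determine the statistical price of this shortcut. Consider $n$ samples and $M$ candidates, each consisting of a kernel and a regularization parameter. Under a leverage condition and a moment condition, a simple criterion computed from $3s$ random samples selects a candidate whose *full-data* loss is at most $1+\epsilon$ times the best one, plus $O(n\log M/(\epsilon s^2))$. We prove a matching lower bound. Up to a logarithmic factor, it holds even for rules that see all inputs and choose labels sequentially. The same construction estimates differences of full-data log marginal likelihoods, a problem left open by Hayashi, Imaizumi, and Yoshida. For Matérn kernels, tuning preserves the adaptive minimax rate with $\Theta(n/\sqrt d)$ random labels or $\widetilde\Theta(n/d)$ chosen labels, where $d$ is the effective dimension of the smoothest class considered.

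## 1 Introduction

Gaussian process regression (GPR) is rarely run only once. Its accuracy depends on the kernel, the length scales, and the signal-to-noise ratio, which are usually selected by cross-validation (CV) or by the marginal likelihood [22]. With $n$ samples, a direct implementation spends $O(n^3)$ time on each candidate, so selection costs far more than the final training.

A common shortcut is to select on a random subsample of size $s\ll n$, and this is a strong baseline in experiments [5]. Hayashi, Imaizumi, and Yoshida [12] analyzed it using graphons. They showed that subsampled CV ranks two candidates correctly when their full-data losses differ by a sufficiently large constant. They left the marginal likelihood open, because their analysis could not compare determinants of different sizes.

The differences that matter are much smaller than a constant. A well-tuned model with $d$ effective parameters has loss of order $d/n$, whereas the same model trained on the subsample has loss of order $d/s$. Selection from a subsample must therefore resolve differences far below the error of every model it can train. It is not obvious that this is possible for any $s=o(n)$.

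In this paper, we show that it is possible and determine the optimal accuracy. Among $M$ candidates, the best full-data loss can be matched up to a factor $1+\epsilon$ and a remainder of order
$$\frac{n\log M}{\epsilon s^2}$$
(Theorem 3.1). Hence, if the best loss is of order $d/n$, about $n/\sqrt d$ samples suffice, as long as this number exceeds the maximal leverage of the candidates. The candidates need not be nested, the input distribution and noise level are unknown, and no smoothness is assumed. Our bound is optimal in $n$, $s$, $M$, and $\epsilon$. In the worst case, no other way of choosing $s$ labels improves it by more than a logarithmic factor (Theorem 3.3).

The method trains each candidate on *two* disjoint subsamples and multiplies their validation residuals. The two training errors are nearly orthogonal, so their contribution falls from $d/s$ to $\sqrt d/s$. Together with a Fredholm determinant, the same device handles the marginal likelihood (Theorem 3.2). Finally, we determine how many labels are needed to tune a Matérn prior to unknown smoothness (Theorem 7.1).

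## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $a=b\pm c$ means $|a-b|\le c$. Except in Section 7 and its proofs, $C$, $c$, and the constants in $O(\cdot)$ are positive and absolute. The values of $C$ and $c$ may change between occurrences. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms. For $S\subseteq[n]$, let $\langle f,g\rangle_S=|S|^{-1}\sum_{i\in S}f(x_i)g(x_i)$, with norm $\|\cdot\|_S$. We also apply this notation to labels and noise.

### 2.1 Gaussian Process Regression

The samples $(x_i,y_i)$, $i\in[n]$, are independent, with $x_i\sim P$ and
$$y_i=f^*(x_i)+\xi_i .$$
Given $x_i$, the noise $\xi_i$ is centered Gaussian with variance $\sigma^2(x_i)\in[\sigma^2/4,\sigma^2]$. The distribution $P$, the function $f^*\in L^2(P)$, and the noise variances are unknown.

A *candidate* is a pair $\theta=(k,\lambda)$, where $\lambda>0$ and $k$ is a bounded measurable positive semidefinite kernel with a separable RKHS $\mathcal H$. Let $K$ be its kernel matrix. For $S\subseteq[n]$, define
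$$\hat f_S=\operatorname*{argmin}_{g\in\mathcal H}\ \|y-g\|_S^2+\lambda\|g\|_{\mathcal H}^2,\qquad L_S=\log\det\Bigl(I+\frac{K_{SS}}{|S|\lambda}\Bigr).$$
The function $\hat f_{[n]}$ is the predictive mean of GPR with model noise variance $\nu^2$ and prior covariance $\nu^2k/(n\lambda)$. We take $\nu$ to be common to all candidates. For smaller $S$, $\hat f_S$ is the subsampled predictor of [12], which keeps $\lambda$ fixed.

The two full-data quantities of interest are
$$\mathrm{EL}(\theta)=\|f^*-\hat f_{[n]}\|_{L^2(P)}^2,$$
$$\mathrm{ML}(\theta)=\min_{g\in\mathcal H}\bigl\{\|y-g\|_{[n]}^2+\lambda\|g\|_{\mathcal H}^2\bigr\}+\frac{\nu^2}{n}L_{[n]} .$$
The negative log marginal likelihood equals $\frac{n}{2\nu^2}\mathrm{ML}(\theta)+\frac n2\log(2\pi\nu^2)$.

### 2.2 Operators and Matrices

Let $\phi_x=k(x,\cdot)$ and $\Sigma=\mathbb E[\phi_x\otimes\phi_x]$. Define
$$\psi_x=(\Sigma+\lambda I)^{-1/2}\phi_x,\qquad G=\mathbb E[\psi_x\otimes\psi_x],\qquad W=\mathbb E[\sigma^2(x)\,\psi_x\otimes\psi_x].$$
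Then $0\preceq G\preceq I$ and $\sigma^2G/4\preceq W\preceq\sigma^2G$. Let $f_\theta$ minimize $\|f^*-g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H}^2$, and put
$$r=f^*-f_\theta,\qquad b=\|r\|_{L^2(P)}^2,\qquad v=\operatorname{tr}(GW),\qquad L=\log\det(I+\Sigma/\lambda).$$
The last expression is a Fredholm determinant. It is finite because $\Sigma$ has finite trace, and $\operatorname{tr}G\le L$.

**Assumption 2.1.** There are $D\ge2$ and $B>0$ such that every candidate satisfies:

1. $\|\psi_x\|^2\le D$ almost surely.
2. $\mathbb E|r(x)|^j\le\sqrt{j!}\,B^{j-2}b$ for all integers $j\ge2$.

The first condition bounds the maximal leverage [1]. It always holds if $D\ge\sup_xk(x,x)/\lambda$, and for the Matérn kernels of Section 7 it holds with $D$ of the order of the effective dimension. The second condition holds whenever $\|r\|_\infty\le B$.

We use three known inequalities, each for $t\ge1$ and a separable Hilbert space.

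**Lemma 2.2** ([21]). *Let $Z_1,\dots,Z_m$ be i.i.d. with $\mathbb E\|Z_1\|^j\le j!\,VU^{j-2}$ for all $j\ge2$. With probability at least $1-2e^{-t}$, their average is within $O(\sqrt{Vt/m}+Ut/m)$ of $\mathbb EZ_1$.*

**Lemma 2.3** ([19, 26]). *Let $\psi_1,\dots,\psi_m$ be i.i.d. with $\|\psi_i\|^2\le D$, $D\ge2$, and $G=\mathbb E[\psi_i\otimes\psi_i]\preceq I$. If $0<\eta\le1$ and $m\ge CD(t+\log D)/\eta^2$, then $\|m^{-1}\sum_i\psi_i\otimes\psi_i-G\|\le\eta$ with probability at least $1-e^{-t}$.*

This is the intrinsic-dimension Bernstein inequality with variance bound $D(G+e\otimes e)$, where $e$ is any unit vector.

**Lemma 2.4** ([17]). *Let $g$ be centered Gaussian with covariance $\Gamma$, and let $A\succeq0$. With probability at least $1-2e^{-t}$,*
$$|\langle g,Ag\rangle-\operatorname{tr}(A\Gamma)|\le2\sqrt{\|A\|\|\Gamma\|\operatorname{tr}(A\Gamma)\,t}+2\|A\|\|\Gamma\|t .$$

## 3 Hyperparameter Selection with Paired Subsamples

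The loss of a fit to $m$ samples is close to $b+v/m$. Subsampled CV therefore targets $b+v/s$, while we need $b+v/n$. This mismatch can cost a factor of order $n/s$. For example, compare the zero predictor with a correct $d$-dimensional linear model when $\|f^*\|_{L^2(P)}^2=\sigma^2d/(2s)$. The zero predictor is better on the subsample, but about $n/(2s)$ times worse on the full data.

Subtracting an estimate of $v/s$ would require relative accuracy $s/n$. Two independent fits avoid this requirement. The product of their residuals estimates $b$ directly, up to a term common to all candidates. Their distance estimates $v$, for which relative accuracy $\epsilon$ is then enough.

### 3.1 Subsampled Criteria

Algorithm 1 computes the *paired CV* loss and the *paired marginal likelihood* of one candidate. Algorithm 2 selects a candidate using $3s$ samples, $O(Ms^2)$ kernel evaluations, and $O(Ms^3)$ further operations.

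> **Algorithm 1: Paired criteria**
>
> **Input:** $n$, a candidate $\theta$, and disjoint sets $S_1,S_2,Q\subseteq[n]$ of size $s$.
>
> 1. $f_1\leftarrow\hat f_{S_1}$ and $f_2\leftarrow\hat f_{S_2}$.
> 2. $X\leftarrow\langle y-f_1,\,y-f_2\rangle_Q$ and $Y\leftarrow\frac12\|f_1-f_2\|_Q^2$.
> 3. $X'\leftarrow X+\lambda\langle f_1,f_2\rangle_{\mathcal H}$ and $Y'\leftarrow Y+\frac\lambda2\|f_1-f_2\|_{\mathcal H}^2$.
> 4. Return $\mathrm{PCV}(\theta)=X+\frac snY$ and $\mathrm{PML}(\theta)=X'-\frac snY'+\frac{\nu^2}nL_{S_1}$.

> **Algorithm 2: Selection from a subsample**
>
> **Input:** $n$, $s$, and a set $\Theta$ of $M\ge2$ candidates.
>
> 1. Draw disjoint sets $S_1,S_2,Q\subseteq[n]$ of size $s$ uniformly at random.
> 2. Run Algorithm 1 with these sets for every $\theta\in\Theta$.
> 3. Return a minimizer $\hat\theta$ of $\mathrm{PCV}$.

Our first guarantee compares the loss obtained by training $\hat\theta$ on all $n$ samples with the best loss in hindsight. It is proved in Section 5.

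**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $t=\log(M/\delta)$, and*
$$\omega=\sigma^2\min\Bigl\{\frac{nt}{\epsilon s^2},\ \frac{\sqrt{Dt}}{s}\Bigr\}+\frac{(\sigma^2+B^2)t}{\epsilon s}.$$
*If $CD\log(MD/\delta)/\epsilon^2\le s\le n/3$, then with probability at least $1-\delta$,*
$$\mathrm{EL}(\hat\theta)\le(1+\epsilon)\min_{\theta\in\Theta}\mathrm{EL}(\theta)+C\omega .$$

To interpret the bound, write the best loss as $\sigma^2d/n$ and suppose that $B=O(\sigma)$. Once $s\ge Cn\sqrt{t/d}/\epsilon$, the selected loss is within a factor $1+2\epsilon$ of the best. Thus a more complex optimal model can be identified from a smaller fraction of the data.

The second guarantee, also proved in Section 5, concerns the marginal likelihood. Its scale is the regularized approximation error plus the information gain (compare [23]):
$$\Phi(\theta)=b+\lambda\|f_\theta\|_{\mathcal H}^2+\frac{(\sigma^2+\nu^2)(L+1)}n .$$

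**Theorem 3.2.** *Under the conditions of Theorem 3.1, with probability at least $1-\delta$, all $\theta,\theta'\in\Theta$ satisfy*
$$\mathrm{PML}(\theta)-\mathrm{PML}(\theta')=\mathrm{ML}(\theta)-\mathrm{ML}(\theta')\pm\bigl(\epsilon\Phi(\theta)+\epsilon\Phi(\theta')+C\omega\bigr).$$

When $\nu$ and $B$ are of order $\sigma$, the term $C\omega$ contributes $O((n/s)^2t/\epsilon)$ nats to the error in a full-data log Bayes factor.

### 3.2 Optimality

A *rule* is a randomized procedure that knows $\Theta$, sees all $n$ inputs, reads $s$ labels, and returns a candidate. It is *oblivious* if the set of labels is chosen independently of the data, as in Algorithm 2. A general rule may choose each label after seeing the previous ones. Its computation is unrestricted. The next two results are proved in Section 6.

**Theorem 3.3.** *Let $\epsilon\in(0,1]$, $M\ge2$, and $t=\log M$. Put $\Lambda=1$ for oblivious rules and $\Lambda=\log(en/s)$ for general rules. Suppose that*
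$$D\ge C\Lambda t/\epsilon^2,\qquad CD\log(MD)/\epsilon^2\le s\le cn,$$
*and define*
$$\omega_\Lambda=\min\Bigl\{\frac{nt}{\epsilon\Lambda s^2},\ \frac{\sqrt{Dt/\Lambda}}s\Bigr\}.$$
*There are $M$ candidates and an input distribution with the following property. For every rule, some $f^*$ satisfies Assumption 2.1 with $\sigma=B=1$ and gives, with probability at least $1/3$,*
$$\mathrm{EL}(\hat\theta)\ge(1+\epsilon)\min_{\theta\in\Theta}\mathrm{EL}(\theta)+c\,\omega_\Lambda .$$
*If also $\epsilon\le c$ and $\nu=1$, then every estimator with the same access to the data violates the bound of Theorem 3.2, with $c\,\omega_\Lambda$ in place of $C\omega$, with probability at least $1/3$ for some such $f^*$.*

For constant $\delta$, the quantities $\omega$ and $\omega_1$ have the same order throughout this range. Both upper bounds are therefore optimal for random subsampling. For procedures that see nothing outside the subsample, the requirement that $s$ exceed $D$ is also necessary.

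**Proposition 3.4.** *Let $D\ge10$, $n\ge CD\log D$, and $s\le D/10$. There are two candidates such that every procedure that sees only $s$ random samples fails as follows. On some instance satisfying Assumption 2.1 with $\sigma=B=1$, with probability at least $1/3$, it has $\mathrm{EL}(\hat\theta)\ge1/4$ while $\min_\theta\mathrm{EL}(\theta)=O(1/n)$.*

## 4 Related Work

**Table 1.** Guarantees for hyperparameter selection, with $\epsilon$, $\sigma$, and $B$ constant and direct solvers.

| Method | Labels | Time | Remainder | Marginal likelihood |
|---|---|---|---|---|
| Hold-out on $q$ points [10] | $n$ | $O(Mn^3)$ | $O(\log M/q)$, for fits to $n-q$ points | N/A |
| Subsampled CV [12] | $O(s)$ | $O(Ms^3)$ | $O(1)$ | Left open |
| **Paired criteria** | $3s$ | $O(Ms^3)$ | $O(n\log M/s^2)$ | Theorem 3.2 |

### 4.1 Selection from Subsamples

Our subsampled predictor and our target $\mathrm{EL}$ are those of [12]. Other approaches model the dependence of the loss on the sample size [15], estimate the marginal likelihood from a partial Cholesky factorization [4], or rescale a subsampled bandwidth according to an assumed smoothness [11]. Sparse approximations reduce the cost of tuning while using all labels [18, 20]. Extrapolating the ridge bias to smaller penalties is known to be unstable [29]. We avoid that step by keeping $\lambda$ fixed.

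The algebraic form of PCV is not new. It is the formula by which Du et al. [7] extrapolate the risk of an ensemble from ensembles of sizes one and two, evaluated here at size $n/s$. Zhang et al. [28] showed that averaging fits to disjoint subsamples can attain the rate of the full fit. Our contribution is the sharp selection error relative to the actual full-data fits, its optimality, and its counterpart for the marginal likelihood. Table 1 compares the guarantees.

### 4.2 Estimation of Quadratic Functionals

The scale $\sqrt d/s$ is classical in signal detection [14]. Kong and Valiant [16] used it to estimate the performance of the best linear predictor without learning it, and Foster et al. [8] used such estimates to choose among nested linear models in bandits. In the white noise model, Szabó and van Zanten [24] used local tests to study adaptation with minimal communication. Their boundary has the same exponent as Theorem 7.1(1).

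Our analysis of a single fit uses the standard operator decomposition of ridge regression [13]. Choosing labels is known to help in testing and evaluating local models [2, 3], and the sampling scheme of Lemma C.2 is a form of Levin's work investment strategy [9].

## 5 Estimating the Full-Data Criteria

In this section, we prove Theorems 3.1 and 3.2. The lemmas are proved in Appendix A.

Fix a candidate, $\eta\in(0,1/2]$, and $t\ge1$. All sample sizes $m$ in this section satisfy $m\ge CD(t+\log D)/\eta^2$. Write
$$\zeta_m=\frac{(\sigma^2+B^2)t}{\eta m}.$$
We treat both criteria together by using an index $A\in\{G,I\}$:
$$(b_G,v_G,X_G,Y_G)=(b,v,X,Y),\qquad(b_I,v_I,X_I,Y_I)=(b+\lambda\|f_\theta\|_{\mathcal H}^2,\ \operatorname{tr}W,\ X',\ Y').$$
Thus $v_A=\operatorname{tr}(AW)\le\sigma^2\operatorname{tr}G\le\sigma^2\min\{D,L\}$. Put $R=b+v/n$.

Let $\bar a=\mathbb E[r(x)\psi_x]$. For a set $S$ of size $m$, define
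$$\Delta_S=\frac1m\sum_{i\in S}\psi_{x_i}\otimes\psi_{x_i}-G,\qquad a_S=\frac1m\sum_{i\in S}r(x_i)\psi_{x_i}-\bar a,\qquad z_S=\frac1m\sum_{i\in S}\xi_i\psi_{x_i},$$
and $u_S=(\Sigma+\lambda I)^{1/2}(\hat f_S-f_\theta)$.

The first lemma splits the training error into two parts. One is small relative to the bias. The other is Gaussian and has small variance in every direction.

**Lemma 5.1.** *With probability $1-O(e^{-t})$ over the inputs in $S$, the following hold.*

1. *$\|\Delta_S\|\le\eta$, $\ \|a_S\|^2\le\eta^2(b+\zeta_m)$, and $\|r\|_S^2=b\pm O(\eta b+\zeta_m)$.*
2. *$u_S=h_S+g_S$, where $h_S$ is determined by the inputs and $\|h_S\|^2\le4\eta^2(b+\zeta_m)$. Given the inputs, $g_S$ is centered Gaussian with covariance $\Gamma_S/m$, where $\|\Gamma_S\|\le6\sigma^2$ and $\operatorname{tr}(A\Gamma_S)=v_A\pm O(\eta(v_A+\sigma^2))$.*
3. *$L_S=L\pm O(\eta(L+1))$.*

Part 3 allows us to compare determinants of different sizes. The next two lemmas describe the full-data quantities and the subsampled statistics.

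**Lemma 5.2.** *With probability $1-O(e^{-t})$,*
$$\mathrm{EL}=R\pm O(\eta R+\zeta_n),\qquad\mathrm{ML}=\|\xi\|_{[n]}^2+b_I+\frac{\nu^2L-v_I}n\pm O(\eta\Phi+\zeta_n).$$

**Lemma 5.3.** *With probability $1-O(e^{-t})$, for both choices of $A$,*
$$X_A=\|\xi\|_Q^2+b_A\pm O\Bigl(\eta b+\frac{\sigma\sqrt{v_At}}s+\zeta_s\Bigr),\qquad Y_A=\frac{v_A}s\pm O\Bigl(\eta b+\frac{\eta v_A}s+\zeta_s\Bigr).$$

Note that the error in $X_A$ contains no term of order $\eta v_A/s$.

*Proof of Theorem 3.1.* Take $\eta$ to be a small constant multiple of $\epsilon$, and apply the lemmas with confidence parameter $\log(CM/\delta)=O(t)$. By a union bound, they hold for all candidates with probability at least $1-\delta$. This step needs no independence between the subsample and the full data.

The AM–GM inequality and $v_A\le\sigma^2D$ give
$$\frac{\sigma\sqrt{v_At}}s\le\frac{\eta v_A}n+\sigma^2\min\Bigl\{\frac{nt}{\eta s^2},\frac{\sqrt{Dt}}s\Bigr\}.\tag{1}$$
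By Lemmas 5.2 and 5.3, it follows that
$$\mathrm{PCV}-\|\xi\|_Q^2=R\pm O(\eta R+\omega),\qquad\mathrm{EL}=R\pm O(\eta R+\omega).\tag{2}$$
The term $\|\xi\|_Q^2$ is common to all candidates. Hence $R(\hat\theta)\le(1+O(\eta))R(\theta)+O(\omega)$ for every $\theta$. Applying the second part of (2) to both sides proves the theorem. ∎

*Proof of Theorem 3.2.* With the same choices, Lemma 5.3, Lemma 5.1(3), and (1) give
$$\mathrm{PML}=\|\xi\|_Q^2+b_I+\frac{\nu^2L-v_I}n\pm O(\eta\Phi+\omega),$$
where we used $v_I\le\sigma^2L$. By Lemma 5.2,
$$\mathrm{PML}-\mathrm{ML}=\|\xi\|_Q^2-\|\xi\|_{[n]}^2\pm O(\eta\Phi+\omega).$$
The noise terms cancel when two candidates are compared. ∎

## 6 Lower Bounds

In this section, we prove Theorem 3.3 and Proposition 3.4. The following lemma, proved in Appendix B, limits what sequentially chosen labels reveal about a weak random signal.

**Lemma 6.1.** *Fix vectors $x_1,\dots,x_n$ of squared norm at most $d$, and a deterministic rule that reads $s$ distinct labels. Let $\mathbb P_0$ be the law of the labels it reads when $y_i=\xi_i$ are independent standard Gaussians. Let $\mathbb P_1$ be this law when $y_i=\langle w,x_i\rangle+\xi_i$ for an independent $w\sim\mathcal N(0,\tau^2I)$.*

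1. *$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tau^2sd/2$.*
2. *Suppose that $\|\sum_{i\in S}x_ix_i^\top\|\le\kappa$ for every set $S$ the rule can read, and that $\tau^2\kappa\le1/4$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le3\tau^4\kappa sd$.*

*Proof of Theorem 3.3.* We choose a small constant $c_2$, then $c_1$ small relative to $c_2^2$, and finally the constants in the statement. Set
$$d=\Bigl\lfloor\min\Bigl\{D,\frac{c_1n^2t}{\epsilon^2\Lambda s^2}\Bigr\}\Bigr\rfloor,\qquad\rho=\frac{c_2\sqrt{dt/\Lambda}}s,\qquad\tau^2=\frac\rho d .$$
Since $n/(\Lambda s)$ is large when $s\le cn$, we have $d\ge C'\Lambda t/\epsilon^2$ for a constant $C'\ge1$ as large as we wish. Consequently,
$$\rho=\Omega(\omega_\Lambda),\qquad\rho\le c_2,\qquad\frac{\epsilon d}n\le\frac{\sqrt{c_1}}{c_2}\rho,\qquad\frac t{\epsilon n}\le\frac{s}{c_2n}\rho .\tag{3}$$

**The instance.** Let $x=(x^1,\dots,x^M)$ consist of $M$ independent uniform blocks in $\{\pm1\}^d$. Candidate $\theta_l$ has kernel $\langle x^l,x'^l\rangle$ and $\lambda=1$. Draw $j$ uniformly from $[M]$ and $w\sim\mathcal N(0,\tau^2I)$. Let $f^*(x)=\langle w,x^j\rangle$, with standard Gaussian noise. Call $w$ *typical* if $\rho/2\le\|w\|^2\le2\rho$. This has probability at least $0.99$.

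Every candidate has $G=I/2$, $\|\psi_x\|^2=d/2$, $v=d/4$, $v_I=d/2$, and $L=d\log2$. Its residual is $r=f^*/2$ if $l=j$, and $r=f^*$ otherwise. Therefore,
$$(b,b_I)=\bigl(\|w\|^2/4,\ \|w\|^2/2\bigr)\ \text{ if }l=j,\qquad(b,b_I)=\bigl(\|w\|^2,\|w\|^2\bigr)\ \text{ otherwise}.\tag{4}$$
Even moments of Rademacher sums are at most the corresponding Gaussian moments, so
$$\mathbb E|r|^i\le(\mathbb Er^{2i})^{1/2}\le\sqrt{i!}\,(2b)^{i/2}.$$
For typical $w$ we have $b\le1/8$. This verifies the moment condition with $B=1$ for $i\ge3$, and the case $i=2$ is immediate.

**The index is hard to identify.** An $s\times d$ Rademacher matrix has norm $O(\sqrt s+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ [27]. Take a union bound over the $M$ blocks and, for a general rule, over all $\binom ns$ sets. Since $d,t\le s$, the norm condition of Lemma 6.1 holds in every block with $\kappa=O(\Lambda s)$, with probability at least $0.99$.

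Condition on such inputs and on the randomness of the rule. We have $\tau^2\kappa=O(c_2\sqrt{\Lambda t/d})\le1/4$. Thus the law $\mathbb P_j$ of the observed labels given $j$ satisfies
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=O(\tau^4\Lambda s^2d)=O(c_2^2t)\le0.01\log M .$$
By Fano's inequality for $M\ge4$ and Pinsker's inequality for $M\le3$, the rule returns $\theta_j$ with probability at most $0.58$. Removing the conditioning and averaging, we find an index $j$ and a typical $w$ for which $\Pr[\hat\theta\ne\theta_j]\ge0.4$.

**A wrong index is costly.** Apply Lemma 5.2 to all candidates. With probability at least $0.99$, each satisfies $\mathrm{EL}=(1\pm\epsilon/10)R\pm O(t/(\epsilon n))$. By (3) and (4), every $l\ne j$ then satisfies
$$\mathrm{EL}(\theta_l)-(1+\epsilon)\mathrm{EL}(\theta_j)\ge0.35\|w\|^2-\frac{\epsilon d}{3n}-O\Bigl(\frac t{\epsilon n}\Bigr)\ge\frac\rho{10}.$$
This proves the first claim.

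For the second claim, note that $\Phi=O(\rho+d/n)$ for all candidates. On the same event, Lemma 5.2 gives
$$\mathrm{ML}(\theta_l)-\mathrm{ML}(\theta_j)\ge\frac\rho4-O\Bigl(\epsilon\rho+\frac{\epsilon d}n+\frac t{\epsilon n}\Bigr)\qquad(l\ne j).$$
If $\epsilon\le c$, then (3) shows that estimates of the stated accuracy are minimized only at $\theta_j$. The claim follows by applying the identification bound to the rule that minimizes the estimates. ∎

*Proof of Proposition 3.4.* Take the input space $\{0,1,2\}$, $f^*=1$, and standard Gaussian noise. For $l\in\{1,2\}$, let $\varphi_l(l)=1$ and $\varphi_l=1/D$ elsewhere. Candidate $\theta_l$ has kernel $\varphi_l(x)\varphi_l(x')$ and $\lambda=1/(nD^2)$. For $j\in\{1,2\}$, let $P_j$ put mass $1/D$ on $j$ and the remaining mass on $0$.

Under $P_j$, we have $f_{\theta_j}=a\varphi_j$ with $0\le a\le2$. Hence $\theta_j$ has $|r|\le1$, leverage at most $D$, and
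$$b\ge(1-1/D)(1-2/D)^2>1/2.$$
The other candidate has leverage at most $1$ and $r=1/(n+1)$ almost surely, so its value of $R$ is at most $2/n$.

With probability at least $0.9$, all $s$ observed inputs are $0$. On this event, the observations have the same law under $P_1$ and $P_2$. For one of the two values of $j$, the procedure therefore returns $\theta_j$ with probability at least $0.45$. Lemma 5.2 completes the proof. ∎

## 7 Application to Adaptive Estimation

We now ask how many labels are needed to tune a prior to unknown smoothness. Let the input space be $[0,1]^p$, let $P$ have an unknown density with values in $[1/2,2]$, and let $\sigma=1$. Let $k$ be a Matérn kernel whose RKHS is the Sobolev space $H^\alpha$, with equivalent norm. Fix $p/2<\beta_0<\beta_1\le\alpha$. Constants may now depend on $k,p,\beta_0,\beta_1$. The candidates are
$$\theta_j=(k,\,2^{-2\alpha j/p}),\qquad j\in\mathbb Z,\quad1\le2^j\le n/\log^2n .$$

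The minimax rate over the unit ball of $H^\beta$ is $\rho_\beta=n^{-2\beta/(2\beta+p)}$. We call a sequence of rules *rate-adaptive* if there is a constant $K_0$ such that, for all large $n$,
$$\Pr[\mathrm{EL}(\hat\theta)\le K_0\rho_\beta]\ge0.9$$
for every model as above with $\beta\in[\beta_0,\beta_1]$ and $\|f^*\|_{H^\beta}\le1$. The following theorem is proved in Appendix C.

**Theorem 7.1.** *Let $d=n^{p/(2\beta_1+p)}$.*

1. *Algorithm 2 with $s=\lceil n/\sqrt d\rceil$, applied to the candidates with $d\le2^j\le2\sqrt n$, is rate-adaptive. No oblivious rule that reads $o(n/\sqrt d)$ labels is rate-adaptive.*
2. *There is a rate-adaptive rule that inspects the inputs and then reads $O((n/d)\log^6n)$ labels. No rule that reads $o(n/d)$ labels is rate-adaptive.*

For example, when $\beta_1=p$, tuning takes $\Theta(n^{5/6})$ random labels or $\widetilde\Theta(n^{2/3})$ chosen labels, where the tilde hides logarithmic factors. Choosing labels thus gives a polynomial gain for Matérn kernels, although Theorem 3.3 excludes such a gain for general kernels.

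## 8 Discussion

We determined how accurately a random subsample can select hyperparameters for full-data GPR, using either the prediction loss or the marginal likelihood. A subsample can identify a nearly optimal candidate even when it is polynomially too small to train that candidate to its full accuracy.

The results have several limits. They assume conditionally Gaussian noise and a finite candidate set, so continuous hyperparameters must be discretized. Theorem 3.2 compares candidates with a common model noise variance. The rule in Theorem 7.1(2) saves labels but reads every input. We have not optimized constants or evaluated the criteria experimentally.

Theorems 3.3 and 7.1 also show that the benefit of choosing labels depends on the kernel. It remains open to characterize this benefit for a given kernel family and input distribution.

# Appendix

## A Proofs of Section 5

Each proof uses a bounded number of events of probability $1-O(e^{-t})$. We repeatedly use the following consequence of Lemma 2.2 and the condition on $m$. If $Z_1,\dots,Z_m\in[0,UD]$ are i.i.d., then
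$$\frac1m\sum_iZ_i=\mathbb EZ_1\pm O\bigl(\eta(\mathbb EZ_1+U)\bigr).\tag{5}$$

### A.1 Proof of Lemma 5.1

**Part 1.** The bound on $\Delta_S$ is Lemma 2.3. Since $\mathbb E\|r(x)\psi_x\|^j\le j!\,Db\,(B\sqrt D)^{j-2}$, Lemma 2.2 gives
$$\|a_S\|=O\bigl(\sqrt{Dt/m}\,(\sqrt b+B\sqrt{t/m})\bigr),$$
which implies the second bound. Next,
$$\mathbb Er^{2j}\le\sqrt{(2j)!}\,B^{2j-2}b\le j!\,(4B^2b)(2B^2)^{j-2}.$$
Hence $\|r\|_S^2=b\pm O(\sqrt{B^2bt/m}+B^2t/m)$, and AM–GM gives the third bound.

**Part 2.** The optimality condition for $f_\theta$ is $\mathbb E[r(x)\phi_x]=\lambda f_\theta$. Combining it with the normal equations for $\hat f_S$ gives $(I+\Delta_S)u_S=a_S+z_S$. Set
$$h_S=(I+\Delta_S)^{-1}a_S,\qquad g_S=(I+\Delta_S)^{-1}z_S .$$
The bound on $h_S$ follows from $\|(I+\Delta_S)^{-1}\|\le2$.

Given the inputs, $z_S$ is centered Gaussian with covariance $W_S/m$, where
$$W_S=\frac1m\sum_{i\in S}\sigma^2(x_i)\,\psi_{x_i}\otimes\psi_{x_i}\preceq\sigma^2(G+\Delta_S).$$
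Thus $\Gamma_S=(I+\Delta_S)^{-1}W_S(I+\Delta_S)^{-1}$ has norm at most $6\sigma^2$. By (5), $\operatorname{tr}(AW_S)=v_A\pm O(\eta(v_A+\sigma^2))$.

The Hilbert–Schmidt norm of $A^{1/2}(\psi_x\otimes\psi_x)$ is at most $D$ and has second moment at most $D\operatorname{tr}(AG)$. Lemma 2.2 therefore gives
$$\|A^{1/2}\Delta_S\|_F^2=O\bigl(\eta^2(\operatorname{tr}(AG)+1)\bigr).\tag{6}$$
Now use $(I+\Delta_S)^{-1}=I-\Delta_S(I+\Delta_S)^{-1}$ and $\sigma^2\operatorname{tr}(AG)\le4v_A$ to obtain
$$\Bigl|\sqrt{\operatorname{tr}(A\Gamma_S)}-\sqrt{\operatorname{tr}(AW_S)}\Bigr|\le\|A^{1/2}\Delta_S(I+\Delta_S)^{-1}W_S^{1/2}\|_F=O\bigl(\eta\sqrt{v_A+\sigma^2}\bigr).$$
This proves the trace estimate.

**Part 3.** Let $\Sigma_S=m^{-1}\sum_{i\in S}\phi_{x_i}\otimes\phi_{x_i}$. Its nonzero eigenvalues are those of $K_{SS}/m$, and
$$I+\Sigma_S/\lambda=(I+\Sigma/\lambda)^{1/2}(I+\Delta_S)(I+\Sigma/\lambda)^{1/2}.$$
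Fredholm determinants are multiplicative and $\|\Delta_S\|\le1/2$, so
$$L_S-L=\log\det(I+\Delta_S)=\operatorname{tr}\Delta_S\pm\|\Delta_S\|_F^2.$$
By (5) and (6), both terms are $O(\eta(\operatorname{tr}G+1))$. Finally, $\operatorname{tr}G\le L$. ∎

### A.2 Proof of Lemma 5.2

We first record a general estimate. Let $0\preceq A'\preceq2I$, and let $g$ be centered Gaussian with covariance $\Gamma/m$. Suppose that
$$\|\Gamma\|\le6\sigma^2,\qquad\operatorname{tr}(A'\Gamma)=v_A\pm O(\eta(v_A+\sigma^2)),\qquad\|h\|^2=O(\eta^2(b+\zeta_m)).$$
Lemma 2.4 and AM–GM give $\langle g,A'g\rangle=v_A/m\pm O(\eta v_A/m+\zeta_m)$. Also, $2|\langle g,A'h\rangle|\le\eta\langle g,A'g\rangle+2\|h\|^2/\eta$. Therefore,
$$\langle g+h,A'(g+h)\rangle=\frac{v_A}m\pm O\Bigl(\eta b+\frac{\eta v_A}m+\zeta_m\Bigr).\tag{7}$$

Apply Lemma 5.1 to $S=[n]$ and omit this subscript. We have
$$\mathrm{EL}=b-2\langle\bar a,u\rangle+\langle u,Gu\rangle .$$
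Cauchy–Schwarz and $G\preceq I$ give $\|\bar a\|^2\le b$. Hence $|\langle\bar a,h\rangle|=O(\eta(b+\zeta_n))$. The variable $\langle\bar a,g\rangle$ is conditionally Gaussian with variance at most $6\sigma^2b/n$, so it is $O(\sigma\sqrt{bt/n})=O(\eta b+\zeta_n)$. Equation (7) with $A'=A=G$ proves the first claim.

Expanding the regularized empirical loss around its minimizer shows that its minimum equals
$$\|\xi+r\|_{[n]}^2+\lambda\|f_\theta\|_{\mathcal H}^2-\langle u,(I+\Delta)u\rangle .$$
The cross term $\langle\xi,r\rangle_{[n]}$ is conditionally Gaussian with variance at most $\sigma^2\|r\|_{[n]}^2/n$, so it is $O(\eta b+\zeta_n)$. Also, $\langle u,(I+\Delta)u\rangle=(1\pm\eta)\|u\|^2$. The second claim now follows from (7) with $A'=A=I$ and parts 1 and 3 of Lemma 5.1. ∎

### A.3 Proof of Lemma 5.3

Apply Lemma 5.1 to $S_1$, $S_2$, and $Q$, and abbreviate the subscript $S_j$ to $j$. Put $A_Q=A+\Delta_Q$, so that
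$$0\preceq G+\Delta_Q\preceq A_Q\preceq2I.$$
The inputs in $Q$ are independent of $\Gamma_j$. The variable $\langle\psi_x,\Gamma_j\psi_x\rangle$ lies in $[0,6\sigma^2D]$ and has mean $\operatorname{tr}(G\Gamma_j)\le\operatorname{tr}(A\Gamma_j)$. Thus (5) yields
$$\operatorname{tr}(A_Q\Gamma_j)=v_A\pm O(\eta(v_A+\sigma^2)).\tag{8}$$
Condition on all inputs. Then $g_1$, $g_2$, and the noise on $Q$ are independent and Gaussian.

For $i\in Q$, we have $y_i-f_j(x_i)=\xi_i+r(x_i)-\langle u_j,\psi_{x_i}\rangle$. Moreover,
$$\lambda\langle f_\theta,f_j-f_\theta\rangle_{\mathcal H}=\langle\bar a,u_j\rangle,\qquad\lambda\langle f_j-f_\theta,f_l-f_\theta\rangle_{\mathcal H}=\langle u_j,(I-G)u_l\rangle .$$
Let $a'=a_Q+\bar a$ if $A=G$, and $a'=a_Q$ if $A=I$. In both cases $\|a'\|^2=O(b+\zeta_s)$, and
$$X_A=\|\xi\|_Q^2+2\langle\xi,r\rangle_Q+\|r\|_Q^2+(b_A-b)-\langle z_Q+a',u_1+u_2\rangle+\langle u_1,A_Qu_2\rangle,$$
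$$Y_A=\tfrac12\langle u_1-u_2,A_Q(u_1-u_2)\rangle .$$
The claim for $Y_A$ follows by applying (7) and (8) to $(u_1-u_2)/\sqrt2$.

For $X_A$, substitute $u_j=h_j+g_j$ and group the terms by their number of Gaussian factors.

**No Gaussian factor.** We have $\|r\|_Q^2=b\pm O(\eta b+\zeta_s)$. By Cauchy–Schwarz, $\langle a',h_j\rangle$ and $\langle h_1,A_Qh_2\rangle$ are $O(\eta(b+\zeta_s))$.

**One Gaussian factor.** Each of $\langle\xi,r\rangle_Q$, $\langle z_Q,h_j\rangle$, $\langle a',g_j\rangle$, and $\langle g_j,A_Qh_{3-j}\rangle$ is centered Gaussian with variance $O(\sigma^2(b+\zeta_s)/s)$. Each is therefore
$$O\bigl(\sigma\sqrt{(b+\zeta_s)t/s}\bigr)=O(\eta b+\zeta_s).$$

**Two Gaussian factors.** The remaining terms are $\langle z_Q,g_j\rangle$ and $\langle g_1,A_Qg_2\rangle$. By Lemma 2.4 and (8),
$$\langle g_j,A_Qg_j\rangle=O((v_A+\sigma^2t)/s).$$
Given $g_j$, the first term is centered Gaussian with variance at most $\sigma^2\langle g_j,A_Qg_j\rangle/s$. Given $g_2$, the second is centered Gaussian with variance at most $12\sigma^2\langle g_2,A_Qg_2\rangle/s$. Both are therefore $O((\sigma\sqrt{v_At}+\sigma^2t)/s)$.

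Adding the three groups proves the claim. ∎

## B Proofs of Section 6

### B.1 Proof of Lemma 6.1

Let $S$ be the set of labels read, and put $Z=\sum_{i\in S}y_ix_i$ and $V=\sum_{i\in S}x_ix_i^\top$. Then $\operatorname{tr}V\le sd$. Each chosen index is a function of the preceding labels. Hence, for fixed $w$, the likelihood ratio with respect to $\mathbb P_0$ is
$$\exp\bigl(\langle w,Z\rangle-\tfrac12\langle w,Vw\rangle\bigr).$$
By Jensen's inequality, $\log(d\mathbb P_1/d\mathbb P_0)\ge-\tau^2\operatorname{tr}V/2$. This proves part 1.

For part 2, integration over $w$ gives
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{\tau^2}2\langle Z,(I+\tau^2V)^{-1}Z\rangle-\frac12\log\det(I+\tau^2V)\le\frac{\tau^2}2(\|Z\|^2-\operatorname{tr}V)+\frac{\tau^4}4\operatorname{tr}V^2 .$$
The same calculation shows that the posterior mean of $w$ is $\tau^2(I+\tau^2V)^{-1}Z$. Under the alternative, therefore,
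$$\mathbb E\langle Z,Vw\rangle\le\tau^2\kappa\,\mathbb E\|Z\|^2.$$
The vector $Z-Vw=\sum_{i\in S}\xi_ix_i$ is a sum of martingale differences. Thus
$$\mathbb E\operatorname{tr}V=\mathbb E\|Z-Vw\|^2\ge(1-2\tau^2\kappa)\,\mathbb E\|Z\|^2 .$$
Since $\tau^2\kappa\le1/4$, we get $\mathbb E[\|Z\|^2-\operatorname{tr}V]\le4\tau^2\kappa sd$. Together with $\operatorname{tr}V^2\le\kappa sd$, this proves part 2. ∎

## C Proofs of Section 7

### C.1 Properties of the Candidates

We define $H^\gamma(\mathbb R^p)$ by the Fourier weight $(1+|u|^2)^\gamma$, and Sobolev spaces on the cube by restriction. The norm of $L^2(P)$ is equivalent to the Lebesgue norm $\|\cdot\|_2$.

We will use the following bump functions. Fix an integer $q\ge\alpha/2$ and a smooth $\chi_*$ supported in $(0,1)^p$ such that $\chi=\nabla^{2q}\chi_*$ has unit $L^2$ norm. For an integer $m\ge1$ and $J=m^p$, let
$$\chi_l(x)=\sqrt J\,\chi(mx-l),\qquad l\in\{0,\dots,m-1\}^p.$$
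These functions are orthonormal, have disjoint supports, and satisfy $\sum_l\chi_l(x)^2=O(J)$. Every $f$ in their span has $\|f\|_{H^{2q}}=O(m^{2q}\|f\|_2)$. It can also be written as $m^{-2q}\nabla^{2q}f_0$ with $\|f_0\|_2=O(\|f\|_2)$. Hölder's inequality in the Fourier domain then gives a constant $C_0\ge1$ such that
$$\|f\|_{H^\gamma(\mathbb R^p)}\le C_0m^\gamma\|f\|_2\qquad(|\gamma|\le2q).\tag{9}$$

**Lemma C.1.** *If $\beta\in[\beta_0,\beta_1]$ and $\|f^*\|_{H^\beta}\le1$, then $\theta_j$ satisfies Assumption 2.1 with $D=O(2^j)$ and $B=O(1)$. Moreover, $v=\Theta(2^j)$ and $b=O(2^{-2\beta j/p})$.*

*Proof.* The Sobolev interpolation inequality $\|g\|_\infty\le C\|g\|_2^{1-p/(2\alpha)}\|g\|_{H^\alpha}^{p/(2\alpha)}$ [25] implies
$$\|g\|_\infty^2\le C2^j\bigl(\|g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H}^2\bigr).\tag{10}$$
This is the leverage bound, and it gives $v=O(2^j)$. By (9) with $m=\lceil2^{j/p}\rceil$, there is a space of dimension at least $2^j$ on which $\lambda\|g\|_{\mathcal H}^2=O(\|g\|_{L^2(P)}^2)$. Hence at least $2^j$ eigenvalues of $G$ exceed a positive constant, and $v=\Omega(2^j)$.

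Extend $f^*$ to $\mathbb R^p$ with $H^\beta$ norm at most $2$, and let $g$ retain its frequencies of length at most $2^{j/p}$. Then
$$\|f^*-g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H}^2=O(2^{-2\beta j/p}).$$
The left side bounds both $b$ and $\|(\Sigma+\lambda I)^{1/2}(g-f_\theta)\|^2$. Since $\beta\ge\beta_0>p/2$, (10) gives $\|g-f_\theta\|_\infty=O(1)$. Sobolev embedding bounds $\|g\|_\infty$ and $\|f^*\|_\infty$, so $\|r\|_\infty=O(1)$. ∎

Write $R_j=R(\theta_j)$. By Lemma 5.2 with $t=\log n$, with probability $1-o(1)$ all candidates satisfy
$$R_j/2-O(\log n/n)\le\mathrm{EL}(\theta_j)\le2R_j+O(\log n/n).\tag{11}$$
Note that $\rho_{\beta_1}=d/n$ and $\log n/n=o(\rho_{\beta_1})$.

### C.2 Proof of the Upper Bound in Theorem 7.1(1)

Let $j_1$ be the smallest index with $2^{j_1}\ge d$. Apply Lemmas 5.2 and 5.3 to $\theta_j$ with a small constant $\eta$ and with $t_j=t_0+j-j_1$. For a large constant $t_0$, the failure probabilities sum to at most $0.1$. The sample size conditions hold because $D=O(\sqrt n)$ and $s\ge n^{3/4}$.

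Since $n/s^2\le\rho_{\beta_1}$, the derivation of (2) shows that both $\mathrm{PCV}(\theta_j)-\|\xi\|_Q^2$ and $\mathrm{EL}(\theta_j)$ equal
$$R_j\pm(R_j/8+Ct_j\rho_{\beta_1}).$$
By Lemma C.1, $R_j\ge c2^{j-j_1}\rho_{\beta_1}$, whereas $t_j=O(2^{(j-j_1)/2})$. Therefore,
$$Ct_j\rho_{\beta_1}=O\bigl(\sqrt{R_j\rho_{\beta_1}}\bigr)\le R_j/8+O(\rho_{\beta_1}).$$
It follows that $\mathrm{EL}(\hat\theta)=O(\min_jR_j+\rho_{\beta_1})$. The index with $n\rho_\beta\le2^j<2n\rho_\beta$ is among those considered, and it has $R_j=O(\rho_\beta)$. ∎

### C.3 Proof of the Upper Bound in Theorem 7.1(2)

We first show how to estimate a sum of squares from few labels.

**Lemma C.2.** *Let $a_l=\langle w_l,y\rangle$ for $l\in[m]$, where the vectors $w_l\in\mathbb R^n$ are known and $\|w_l\|_1\|y\|_\infty\le1$. Put $\mu=m^{-1}\sum_la_l^2$. For $\tau\in[n^{-2},1]$, reading $O(\tau^{-1}\log^3n)$ labels suffices to compute $\hat\mu$ such that*
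$$\mu/9-2\tau\le\hat\mu\le16\mu+\tau$$
*with probability $1-O(1/n)$.*

*Proof.* For each $T\in\{1,1/2,1/4,\dots\}$ with $T\ge\tau$, perform $q_T=\lceil CT\log n/\tau\rceil$ trials. In a trial, draw $l$ uniformly and estimate $a_l$ by importance sampling, using $\lceil C\log n/T\rceil$ labels drawn with replacement in proportion to $|w_l|$. By Hoeffding's inequality, with probability $1-O(1/n)$ every trial has error at most $\sqrt T/2$.

Let $F_T$ be the fraction of trials whose estimate has absolute value at least $\sqrt T$, and set $\hat\mu=\sum_TTF_T$. Each $T$ uses $O(\log^2n/\tau)$ labels.

The indicator recorded in a trial lies between $\mathbf 1\{a_l^2\ge9T/4\}$ and $\mathbf 1\{a_l^2\ge T/4\}$. Substituting these bounds into $\hat\mu$ gives two sums of independent variables in $[0,\tau/(C\log n)]$. The lower sum has mean at least $2\mu/9-\tau$, and the upper sum has mean at most $8\mu$. By Bernstein's inequality, with probability $1-O(1/n)$ each sum lies between half its mean minus $\tau$ and twice its mean plus $\tau$. ∎

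**An auxiliary estimator.** Partition the cube into $\Theta(n/\log^2n)$ congruent cells. Let $\tilde f$ be the least squares polynomial fit of degree $\lceil\alpha\rceil$ on each cell. The rule does not compute $\tilde f$. It only uses the linear map $y\mapsto\tilde f$, which is determined by the inputs.

By a Chernoff bound and Lemma 2.3, with probability $1-o(1)$ each cell contains $\Theta(\log^2n)$ inputs, and the empirical and uniform mean squares of polynomials on that cell are comparable. Consequently,
$$\|\tilde f\|_\infty=O(\|y\|_\infty),\qquad\|\tilde f\|_2^2=O\Bigl(\frac1n\sum_iy_i^2\Bigr)\tag{12}$$
for every label vector.

The map reproduces piecewise polynomials. The best such approximation to $f^*$ has squared error $O((n/\log^2n)^{-2\beta_0/p})=o(1/n)$. By (12) and Markov's inequality, the noiseless part of $\tilde f$ is within $O(n^{-1/2})$ of $f^*$ in $L^2$ with probability $1-o(1)$. By (12), the noise part is conditionally Gaussian with covariance of norm $O(1/n)$.

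**Wavelet energies.** Take a sufficiently regular orthonormal wavelet basis of the cube [6], including the scaling functions in the first level. Level $i$ has $m_i=\Theta(2^{ip})$ functions, each with $L^1$ norm $O(m_i^{-1/2})$. If $e_i$ is the sum of squared level-$i$ coefficients of a function, its squared $H^\gamma$ norm is comparable to $\sum_i2^{2\gamma i}e_i$, uniformly for $0\le\gamma\le\alpha$.

Let $e_i$ and $\tilde e_i$ be these energies for $f^*$ and $\tilde f$. We estimate them at the levels with $2^{ip}\le2^p\sqrt n$. The preceding bounds and Lemma 2.4 give, with probability $1-o(1)$,
$$|\sqrt{\tilde e_i}-\sqrt{e_i}|^2=O((m_i+\log n)/n)$$
at all these levels.

By (12), each level-$i$ coefficient of $\tilde f$ is a linear form in $y$ with $\ell_1$ norm $O(m_i^{-1/2})$. Also, $\|y\|_\infty\le C\sqrt{\log n}$ with probability $1-o(1)$. Put $\tau_0=\rho_{\beta_1}/\log n$. After rescaling, Lemma C.2 estimates $\tilde e_i$ up to a constant factor and an additive $\tau_0$, using $O(\log^4n/\tau_0)$ labels. Over all levels, this requires $O((n/d)\log^6n)$ labels.

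Subtract $C(\tau_0+m_i/n)$ from each estimate and take the positive part. The resulting numbers $\hat e_i$ satisfy
$$\hat e_i=O(e_i),\qquad e_i=O(\hat e_i+\tau_0+m_i/n).\tag{13}$$

**Selection.** Put $\pi_{il}=\min\{1,2^{2\alpha(i-l)}\}$. Truncating the wavelet expansion of $f^*$ after level $l$ shows that
$$R_{pl}=O\Bigl(\sum_i\pi_{il}e_i+\frac{m_l}n\Bigr).$$
Among the estimated levels, let $\hat l$ minimize $\sum_i\pi_{il}\hat e_i+m_l/n$, and return $\theta_{p\hat l}$.

Let $l_\beta$ satisfy $n\rho_\beta\le2^{pl_\beta}<2^pn\rho_\beta$. Since $\pi_{il}\le2^{2\beta(i-l)}$, the first part of (13) shows that the objective at $l_\beta$ is $O(\rho_\beta)$. The same bound therefore holds at $\hat l$. By the second part of (13),
$$\sum_i\pi_{i\hat l}e_i=O\Bigl(\rho_\beta+\sum_{i\le l_\beta}\bigl(\tau_0+m_i/n\bigr)+\sum_{i>l_\beta}e_i\Bigr)=O(\rho_\beta).$$
Thus $R_{p\hat l}=O(\rho_\beta)$, and (11) completes the proof. ∎

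### C.4 Proof of the Lower Bounds in Theorem 7.1

Take $P$ uniform and the noise standard Gaussian. Suppose that a rule is rate-adaptive with constant $K_0\ge1$, and write its output as $\theta_{\hat\jmath}$. When $f^*=0$, Lemma C.1 and (11) imply
$$\Pr[2^{\hat\jmath}\le J_0]\ge0.9-o(1),\qquad J_0=CK_0d.\tag{14}$$

Choose $J=m^p=\Theta(d)$ with $J/J_0$ sufficiently large. Let $f^*=\sum_lw_l\chi_l$, where the $w_l$ are independent $\mathcal N(0,\tau^2)$ and $\tau^2=K_1/n$ for a large constant $K_1$. Put $\rho=K_1J/n$. With probability $1-o(1)$, we have $\rho/2\le\|f^*\|_2^2\le2\rho$. Consider such an $f^*$.

Define $\beta$ by $2C_0^2J^{2\beta/p}\rho=1$, or equivalently
$$J^{(2\beta+p)/p}=\frac n{2C_0^2K_1}.$$
By (9), $\|f^*\|_{H^\beta}\le1$. Since $J\ge d$ and $J=\Theta(d)$, we have $\beta\le\beta_1$ and $\beta\to\beta_1$. Hence $\beta\in[\beta_0,\beta_1]$ for large $n$. Moreover,
$$\rho_\beta=\frac Jn(2C_0^2K_1)^{p/(2\beta+p)}\le C_0\sqrt{2/K_1}\;\rho .$$
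We choose $K_1$ so that $K_0\rho_\beta<\rho/32$.

Consider a candidate $\theta=\theta_j$ with $2^j\le J_0$. Its optimality condition and (9) with $\gamma=-\alpha$ give
$$\|f_\theta\|_2^2+\lambda\|f_\theta\|_{\mathcal H}^2=\langle f^*,f_\theta\rangle_{L^2}\le Cm^{-\alpha}\|f^*\|_2\|f_\theta\|_{\mathcal H}.$$
It follows that $\|f_\theta\|_2\le C(2^j/J)^{\alpha/p}\|f^*\|_2\le\|f^*\|_2/2$, and hence $b\ge\rho/8$. By (11), with probability $1-o(1)$ all these candidates have loss greater than $K_0\rho_\beta$. Rate-adaptivity therefore implies that, under the random choice of $f^*$,
$$\Pr[2^{\hat\jmath}\le J_0]\le0.1+o(1).\tag{15}$$

Finally, condition on the inputs and the randomness of the rule. Apply Lemma 6.1 to the vectors $(\chi_l(x_i))_l$, whose squared norms are $O(J)$.

For a general rule with $s=o(n/d)$, part 1 bounds the divergence by $O(sd/n)=o(1)$.

For an oblivious rule with $s=o(n/\sqrt d)$, we may assume $s\ge n^{2/3}$ by revealing additional labels. Since $J=O(\sqrt n)$, Lemma 2.3 allows $\kappa=2s$ with probability $1-o(1)$. Then $\tau^2\kappa=o(1)$, and part 2 bounds the divergence by $O(s^2d/n^2)=o(1)$.

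In either case, Pinsker's inequality contradicts (14) and (15). ∎
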